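\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\slearn}{\sigma_{\mathrm{learn}}}
\newcommand{\sunl}{\sigma_{\mathrm{unlearn}}}
\newcommand{\ds}{\delta_{\mathrm s}}
\newcommand{\mtrue}{\mu_{\mathrm{true}}}
\newcommand{\Qon}{Q^{\mathrm{on}}}

\title{The Price of Adaptivity in Per-Instance Unlearning Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Per-instance unlearning certificates for noisy gradient descent are computed from a
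deterministic bound on the gradient of the deleted point at every step. Yet under noisy
training these gradients are random, and one would rather evaluate the certificate on the
gradients that actually occur. In Gaussian composition, this is known to cost nothing. We show
that in last-iterate accounting it has a price, and we determine the worst-case price to
within $1.5\%$. If the certificate evaluated along the run never exceeds $\mu$, then the true
Gaussian privacy parameter is at most $1.243\,\mu$, and it can exceed $1.224\,\mu$. More
generally, the best guarantee that scales linearly with the sensitivities is given exactly by
the value of an online scheduling game. These lower bounds use large $\mu$. A second
construction shows that a factor of at least $1.024$ is lost at every privacy level, even when
all losses are smooth and convex.
\end{abstract}

\section{Introduction}
\label{sec:intro}

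A standard way to remove a training point from a model is to run a few noisy gradient steps on
the remaining data \citep{chien2024}. \citet{benarroch2026} showed that the noise can be
adapted to the point being removed. Their accountant, based on shifted interpolation
\citep{bok2024}, takes a sequence $s$ of bounds on the gradient norms of that point. It solves
a quadratic program with value $Q^\star(s)$ and certifies $\sqrt{Q^\star(s)}$-Gaussian
differential privacy (GDP) for the released model.

The sequence $s$ must be deterministic. When training is noisy, it therefore has to dominate
the random gradient norms at all steps at once. This has two drawbacks. First, such an
envelope is hard to obtain, and for this reason \citet{benarroch2026} treat noisy training
only for ridge regression. Second, it can be far larger than any realized sequence. Consider
unit noise, $T$ training steps, $K\le T$ unlearning steps, and a point that moves the iterate by
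one unit at a single, roughly uniformly distributed step. An envelope must cover most steps and
gives a parameter of order $\sqrt T$. On any realized sequence, the same formula gives at most
$1/\sqrt K$.

It is thus natural to ask whether the accountant may be applied to the \emph{realized}
sensitivities: if $Q^\star\le\mu^2$ on every run, is the output $\mu$-GDP? For the composition
accountant the answer is yes, and this fact underlies individual privacy accounting
\citep{feldman2021,smith2022,koskela2023}.

For the last iterate the answer is no. The smallest constant $C$ such that $Q^\star\le\mu^2$
on every run always implies $C\mu$-GDP satisfies
\[
1.224<\sqrt{3/2}\ \le\ C\ \le\ 2/\ln5<1.243 .
\]
The upper bound (Theorem~\ref{thm:valid}) replaces the envelope by a tail bound on a single
scalar. The lower bound (Theorem~\ref{thm:fixed}) comes from a fixed pair of losses in
dimension two.

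The quadratic program decides how much of the gap between two trajectories to hide in the noise
of each step, and its solution depends on future sensitivities. A coupling proof cannot see the
future, so it has to solve the program online. This could have been a defect of the proof
alone. Our main structural result (Theorem~\ref{thm:game}) is that it is not: there are
iterations for which the least unlikely noise that hides the deleted point must itself play the
online game, against an adversary who watches it.

That argument needs large $\mu$. Theorem~\ref{thm:convex} shows, by a different construction,
that the uncorrected certificate is also invalid at every $(\eps,\delta)$ for smooth convex
losses, under the definition, algorithm and contraction assumption of \citet{benarroch2026}.
Proofs are collected in the appendices.

\section{Related Work}
\label{sec:related}

\paragraph{Amplification by iteration.}
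Hiding the intermediate iterates of a contractive noisy iteration improves privacy
\citep{feldman2018,altschuler2022}. \citet{bok2024} gave the GDP analysis whose coupling we
use, and proved it tight for constant sensitivities and strongly convex losses. Later work
covers more general moduli of continuity \citep{bravo2025}, point-dependent sensitivities
\citep{benarroch2026} and sequences of deletions \citep{benarroch2026b}. In all these analyses
the shifts are fixed before the run.

\paragraph{Privacy filters.}
Filters \citep{rogers2016} allow privacy parameters to depend on earlier outputs. They are
free for R\'enyi privacy \citep{feldman2021} and for GDP \citep{smith2022,koskela2023}. The
closest negative results are those of \citet{regehr2026} and \citet{tran2026}, who show that
the natural filter can fail for general trade-off functions. They concern composition, where
Gaussian mechanisms cannot fail in this way. In our examples every step is Gaussian, and the
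failure comes from the credit taken for hidden iterates. We know of no earlier lower bound of
this kind.

\paragraph{Online scheduling.}
We observe that the shift-allocation program is the speed scaling problem of \citet{yao1995},
with quadratic power and a common deadline. The same online problem arises in monotone
estimation \citep{cohen2014}. For general deadlines, \citet{bansal2012} prove that the optimal
competitive ratio lies between $e/2$ and $2.4$, and our hard instance is of the power-law type
used in that literature. We need a lower bound with a known budget and a memoryless adversary,
and we prove all the scheduling estimates that we use. We claim no priority for them as
statements about scheduling. The contribution is the set of privacy theorems.

\section{Certificates from Realized Sensitivities}
\label{sec:realized}

\subsection{Problem Setting}

Let $f$ be the retain objective, $\ell$ the loss of the deleted point, and
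$\phi(\theta)=\theta-\eta\nabla f(\theta)$. We assume that $\phi$ is $c$-Lipschitz with
$0<c\le1$. There are $T$ learning steps with noise $\sigma_k=\slearn>0$, followed by $K\ge1$
unlearning steps with noise $\sigma_k=\sunl>0$. Write $n=T+K$. From a common deterministic
starting point, the actual and retraining trajectories are
\begin{equation}
\label{eq:iteration}
\theta_{k+1}=\phi(\theta_k)+g_k+\sqrt{2\eta}\,\sigma_k\xi_k,
\qquad
\theta'_{k+1}=\phi(\theta'_k)+\sqrt{2\eta}\,\sigma_k\xi_k,
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors and $g_k=0$ for $k\ge T$. In
ordinary training, $g_k=-\eta\nabla\ell(\theta_k)$ for $k<T$. When $g_k$ is allowed to be any
Borel function of $\theta_0,\dots,\theta_k$, we call~\eqref{eq:iteration} a \emph{perturbed
iteration}.

Let $\mtrue$ be the smallest GDP parameter of the pair $(\theta_n,\theta'_n)$, and let
$\delta(\eps;\mu)$ be the privacy curve of $\mu$-GDP (Appendix~\ref{app:gdp}). Following
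\citet{benarroch2026}, we say that \emph{$(\eps,\delta)$ per-instance unlearning} holds if
$\Prob(\theta_n\in E)\le e^\eps\,\Prob(\theta'_n\in E)+\delta$ for all measurable $E$.

\subsection{Defining the Realized Certificate}

We discount all quantities to the final step, and set
\[
s_k=c^{\,n-1-k}\|g_k\|,\qquad
v_k=2\eta\sigma_k^2c^{\,2(n-1-k)},\qquad
S_k=\sum_{j=k}^{n-1}s_j,\qquad
r_k=\sum_{j=k}^{n-1}v_j .
\]
The random vector $s$ is the \emph{profile} of the run, and $r_k$ is the noise variance still
to come. An \emph{allocation} for $s$ is a vector $a\ge0$ whose backlog, defined by $z_0=0$ and
$z_{k+1}=z_k+s_k-a_k$, stays nonnegative and ends at $z_n=0$. In these variables, the
shift-allocation program of \citet[Appendix~B]{benarroch2026} is
\begin{equation}
\label{eq:qp}
Q^\star(s)=\min\bigl\{Q(a):\ a\text{ is an allocation for }s\bigr\},
\qquad
Q(a)=\sum_{k<n}\frac{a_k^2}{v_k}.
\end{equation}
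They prove that $\mtrue\le\sqrt{Q^\star(\bar s)}$ whenever $s\le\bar s$ for a deterministic
$\bar s$.

\begin{definition}[Realized certificate and filter]
\label{def:filter}
The \emph{realized certificate} is the random variable $\sqrt{Q^\star(s)}$. The \emph{filter
with budget $\mu$} multiplies each $g_k$ by the largest factor in $[0,1]$ that keeps
$Q^\star(s_0,\dots,s_k,0,\dots,0)\le\mu^2$.
\end{definition}

A filtered run has realized certificate at most $\mu$, whatever the noise. The filter is the
last-iterate analogue of the individual filter of \citet{feldman2021}. It acts on the deleted
point only, like the virtual clipping mechanism of \citet{benarroch2026}.

\section{Adaptive Privacy Accounting}
\label{sec:accounting}

\subsection{The Online Allocation Game}

Let $\C$ be a nonempty bounded set of profiles. To avoid questions of measurability we assume
that $\C$ is semialgebraic, which covers finite sets and the sets $\{Q^\star\le\mu^2\}$. An
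\emph{online rule} is a Borel map from profiles $s\in\C$ to allocations $a(s)$ in which $a_k$
depends only on $s_0,\dots,s_k$. Define
\[
\Qon(\C)=\inf_{\text{online rules}}\ \sup_{s\in\C}\ Q(a(s)).
\]
Let $\mu^\star(\C)$ be the supremum of $\mtrue$ over all perturbed iterations, in any
dimension, whose profile lies in $\C$ for every realization of the noise.

\begin{theorem}[Last-iterate privacy is an online problem]
\label{thm:game}
For all $T,K,\eta,c,\slearn,\sunl$ and $\C$,
\[
\sqrt{\Qon(\C)}-3\sqrt n\ \le\ \mu^\star(\C)\ \le\ \sqrt{\Qon(\C)} .
\]
The lower bound holds in dimension one, with a fixed convex and $(1/\eta)$-smooth retain
objective. Consequently,
\[
\sup_{t>0}\frac{\mu^\star(t\,\C)}{t}=\sqrt{\Qon(\C)}.
\]
\end{theorem}

Thus $\sqrt{\Qon}$ is the best certificate that scales linearly with the sensitivities. It
exceeds the largest realized certificate already for $T=3$ and $K=1$. Take $v_k=1$ and the two
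profiles $(2,6,0,0)$ and $(2,0,\sqrt{28},0)$. Both have $Q^\star=16$. Their unique optimal
allocations are $(2,2,2,2)$ and $(1,1,\sqrt7,\sqrt7)$. An online rule must use the same $a_0$
for both, so $\Qon>16$.

\subsection{A Valid Certificate}

\begin{theorem}[Certification from realized sensitivities]
\label{thm:valid}
Consider any perturbed iteration.
\begin{enumerate}
\item[(i)] If $Q^\star(s)\le\mu^2$ on every run, then $\mtrue\le C\mu$ with
$C=\min\{2/\ln5,\ \sqrt{r_0/r_T}\}$.
\item[(ii)] If $S_k\le\mu\,r_k/\sqrt{r_0}$ for all $k$ on every run, then $\mtrue\le C\mu$
with $C=1$.
\item[(iii)] If the hypothesis of (i) or (ii) holds with probability at least $1-\ds$, then
$\bigl(\eps,\ \delta(\eps;C\mu)+\ds\bigr)$ per-instance unlearning holds for every
$\eps\ge0$, with the corresponding $C$.
\end{enumerate}
\end{theorem}

\citet{benarroch2026} show that $\sqrt{Q^\star}$ has the closed form $S_0/\sqrt{r_0}$ under a
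feasibility condition, which in our notation reads $S_k/r_k\le S_0/r_0$ for all $k$. By (ii),
adaptivity is free as long as the runs satisfy that condition. By (i), it is nearly free when
the unlearning noise accounts for most of the variance. The next section shows that neither
conclusion extends to the general case.

\section{Lower Bounds for Fixed Losses}
\label{sec:lower}

The adversary in Theorem~\ref{thm:game} remembers the whole run, whereas a loss function sees
only the current iterate. We now give examples with fixed losses. Throughout this section,
$c=1$, $\slearn=\sunl$, and $K\ge1$ is arbitrary.

\subsection{An Arbitrary Deleted Loss}

\begin{theorem}[The factor $\sqrt{3/2}$ is necessary]
\label{thm:fixed}
Let $C<\sqrt{3/2}$. For every sufficiently large $T$, and then every sufficiently large $\mu$,
there are a convex $(1/\eta)$-smooth objective $f$ and an infinitely differentiable loss $\ell$
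on $\R^2$ such that training under the filter with budget $\mu$ has $\mtrue>C\mu$.
\end{theorem}

The deleted loss here is not convex and has large curvature. The accountant of
\citet{benarroch2026} permits this, since its proof uses only the contractivity of the retain
map. The distinguishing event is one that is more likely under retraining, so the theorem
concerns the GDP guarantee, which is two-sided. The next result has none of these
restrictions, at the cost of a smaller constant.

\subsection{Smooth Convex Losses}

\begin{theorem}[A loss at every privacy level]
\label{thm:convex}
Let $0<C<\sqrt{150/143}=1.0241\ldots$, and fix $\mu>0$, $\eps\ge0$ and $\ds>0$. For every
sufficiently large $T$ there are convex functions $f$ and $\ell$, with $f$ and $f+\ell$ both
$(1/\eta)$-smooth, such that ordinary unfiltered training satisfies
\[
\Prob\bigl(Q^\star(s)>\mu^2\bigr)\le\ds,
\]
but $\bigl(\eps,\delta(\eps;C\mu)\bigr)$ per-instance unlearning fails.
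\end{theorem}

Since $\ds$ can be taken arbitrarily small, Theorem~\ref{thm:valid}(iii) under hypothesis (i)
would be false with the constant $1.024$, at every target level.

\section{Conclusion}

Shifted-interpolation certificates can be evaluated on realized sensitivities, provided they
are multiplied by a constant. Unlike in Gaussian composition, the constant exceeds one. It is
the square root of the worst-case value of an online game, and it lies between $\sqrt{3/2}$ and
$2/\ln5$. Two questions are not settled here. At a fixed privacy level, or for convex losses, we
only know that the price lies between $1.024$ and $1.243$. In addition,
Theorem~\ref{thm:valid} reduces certification to a tail bound on $Q^\star(s)$ but does not
supply that bound for a given model.

\appendix

\section{Gaussian Differential Privacy}
\label{app:gdp}

Let $\Phi$ be the standard normal distribution function. A pair of laws $(P,P')$ is $\mu$-GDP
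if $P'(E)\le\Phi(\Phi^{-1}(P(E))+\mu)$ for all measurable $E$ \citep{dong2022}. Taking
complements shows that this condition is symmetric in $P$ and $P'$. It is preserved by
post-processing, and it implies $P(E)\le e^\eps P'(E)+\delta(\eps;\mu)$, where
\[
\delta(\eps;\mu)=\Phi(-\eps/\mu+\mu/2)-e^\eps\,\Phi(-\eps/\mu-\mu/2).
\]
This function is continuous and strictly increasing in $\mu$. For $P=\mathcal N(\mu,1)$ and
$P'=\mathcal N(0,1)$, equality holds on a half-line. We use the following case of fully
adaptive composition.

\begin{lemma}[{\citealp[Theorem~1]{smith2022}; \citealp{koskela2023}}]
\label{lem:composition}
For $b\in\{0,1\}$, let $P_b$ be the law of the sequence
$Y_k=b\,u_k(Y_0,\dots,Y_{k-1})+\xi_k$, $k<n$, where the $u_k$ are Borel maps. If
$\sum_k\|u_k\|^2\le\mu^2$ identically, then $(P_0,P_1)$ is $\mu$-GDP.
\end{lemma}

\section{The Offline Program}
\label{app:offline}

Think of $s_k$ as work arriving at step $k$. Put $R_k=\sum_{j<k}s_j$ and label the work by
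$x\in(0,R_n]$, so that the interval $(R_k,R_{k+1}]$ arrives at step $k$. Define
\[
m(x)=\max_{k<n}\frac{x-R_k}{r_k}.
\]
Terms with $R_k\ge x$ are nonpositive, so $m(x)$ is known when $x$ arrives and is unaffected
by later arrivals. The maximum is attained at a step with $s_k>0$. The next lemma is a form of
the optimal schedule of \citet{yao1995}.

\begin{lemma}
\label{lem:offline}
$\displaystyle
Q^\star(s)=2\int_0^\infty\max_{k}\,(S_k-\lambda r_k)_+\,d\lambda=2\int_0^{R_n}m(x)\,dx$.
In particular, $Q^\star$ is continuous and nondecreasing in each $s_k$.
\end{lemma}

\begin{proof}
We have $Q(a)=2\int_0^\infty\sum_k(a_k-\lambda v_k)_+\,d\lambda$. Every allocation satisfies
$\sum_{j\ge k}a_j\ge S_k$, so the integrand is at least $\max_k(S_k-\lambda r_k)_+$.

Conversely, let $\Gamma$ be the least concave majorant of the points $(r_k,S_k)$,
$0\le k\le n$. Then $a_k=\Gamma(r_k)-\Gamma(r_{k+1})$ is an allocation. By concavity, its
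integrand equals $\max_r(\Gamma(r)-\lambda r)=\max_k(S_k-\lambda r_k)_+$. This proves the first
formula.

Finally, $m(x)>\lambda$ if and only if $x>\min_k(R_k+\lambda r_k)$. The set of such $x\le R_n$
has length $\max_k(S_k-\lambda r_k)_+$, which gives the second formula.
\end{proof}

\section{Proof of Theorem~\ref{thm:game}}
\label{app:game}

\subsection{Upper Bound}

We run the interpolation of \citet{bok2024} with random shifts. Fix an online rule, and let
$a$ and $z$ be its allocation and backlog on the realized profile. Set
$\tilde\theta_0=\theta_0$ and
\[
D_k=\phi(\theta_k)+g_k-\phi(\tilde\theta_k),\qquad
\tilde\theta_{k+1}=\phi(\tilde\theta_k)+\frac{a_k}{z_k+s_k}\,D_k+\sqrt{2\eta}\,\sigma_k\xi_k,
\]
with $0/0=0$. If $c^{\,n-k}\|\theta_k-\tilde\theta_k\|\le z_k$, then
$c^{\,n-1-k}\|D_k\|\le z_k+s_k$, and hence
$c^{\,n-1-k}\|\theta_{k+1}-\tilde\theta_{k+1}\|\le z_{k+1}$. By induction,
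$\tilde\theta_n=\theta_n$.

Write $\tilde\theta_{k+1}=\phi(\tilde\theta_k)+\sqrt{2\eta}\,\sigma_kY_k$ with
$Y_k=u_k+\xi_k$. The bound on $D_k$ gives $\|u_k\|^2\le a_k^2/v_k$. Because the rule is online,
$u_k$ is a function of $\xi_0,\dots,\xi_{k-1}$, and these can be recovered recursively from
$Y_0,\dots,Y_{k-1}$. The map that sends $Y$ to $\tilde\theta_n$ sends $\xi$ to $\theta'_n$.
Lemma~\ref{lem:composition} and post-processing give $\mtrue^2\le\sup_{s\in\C}Q(a(s))$.

\subsection{A Retain Objective That Acts as a Queue}

On $\R$, take $\theta_0=0$ and
$\eta f(\theta)=\frac{1-c}2\theta^2+\frac c2\min(\theta,0)^2$. This function is convex and
$1$-smooth, and $\phi(\theta)=c\,\theta_+$. If $g_k\ge0$, then $X_k=c^{\,n-k}\theta_k$
satisfies
\begin{equation}
\label{eq:queue}
X_{k+1}=(X_k)_++s_k+\sqrt{v_k}\,\xi_k,\qquad X_n=\theta_n .
\end{equation}
The positive part prevents the noise from cancelling a perturbation before it has occurred.

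\begin{lemma}
\label{lem:test}
In~\eqref{eq:queue}, suppose that every noise sequence for which $\theta_n\le0$ satisfies
$\sum_k\xi_k^2\ge B^2$. Then
\[
\mtrue\ \ge\ \Phi^{-1}\bigl(\Prob(\theta'_n\le0)\bigr)-\Phi^{-1}\bigl(\Prob(\theta_n\le0)\bigr)
\ \ge\ B-3\sqrt n .
\]
\end{lemma}

\begin{proof}
The middle expression is nonnegative because $\theta_n\ge\theta'_n$, so we may assume
$B\ge\sqrt n$. The median of $\|\xi\|$ is at most $\sqrt n$. The Gaussian isoperimetric
inequality therefore gives
$\Prob(\theta_n\le0)\le\Prob(\|\xi\|\ge B)\le\Phi(\sqrt n-B)$. On the other hand,
$\theta'_n\le0$ whenever all $\xi_k$ are negative. Hence
$\Prob(\theta'_n\le0)\ge2^{-n}\ge\Phi(-\sqrt{2n})$.
\end{proof}

\subsection{Lower Bound}

Consider the following game. In round $k$, an adversary chooses $s_k$ so that
$(s_0,\dots,s_k)$ is a prefix of an element of $\C$. A scheduler then chooses
$a_k\in[0,z_k+s_k]$, and in the last round it must clear the backlog. The payoff is $Q(a)$.

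The game has finitely many rounds, a bounded payoff and semialgebraic data. By backward
induction and semialgebraic choice, it has a value, and both players have semialgebraic (hence
Borel) strategies that are arbitrarily close to optimal. Strategies of the scheduler are online
rules, so the value is $\Qon(\C)$. Given $B^2<\Qon(\C)$, fix a strategy of the adversary that
forces $Q(a)\ge B^2$.

Generate the perturbations in~\eqref{eq:queue} by playing this strategy against the moves
\[
a_k=\min\bigl\{(-\sqrt{v_k}\,\xi_k)_+,\ z_k+s_k\bigr\}.
\]
Past noise is a function of past iterates, so this defines a perturbed iteration, and its
profile always lies in $\C$. Since
$(z_k+s_k+\sqrt{v_k}\,\xi_k)_+\ge z_k+s_k-a_k$, induction gives $(X_k)_+\ge z_k$.

If $\theta_n\le0$, then $z_n=0$, so the moves $a_k$ form a legal play. In that case
$\sum_k\xi_k^2\ge Q(a)\ge B^2$. Lemma~\ref{lem:test} gives the lower bound. The last assertion
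of the theorem follows from $\Qon(t\,\C)=t^2\Qon(\C)$. \qed

\section{Proof of Theorem~\ref{thm:valid}}
\label{app:valid}

For (i) and (ii), Theorem~\ref{thm:game} shows that it suffices to give online rules. A
\emph{server of speed $\lambda$} processes as much of its pending work as it can at step $k$,
up to $\lambda v_k$.

\paragraph{Claim.}
If, for every $k$, a server of speed $\lambda$ receives at most $\lambda r_k$ work from step
$k$ on, then it finishes.

\medskip
Otherwise, let $k$ be the last step that it enters with no backlog. From step $k$ on it works
at full speed and processes $\lambda r_k$. This is at least what it receives, a contradiction.

\paragraph{Part (ii).}
A single server of speed $\lambda=\mu/\sqrt{r_0}$ finishes, at cost at most
$\lambda^2r_0=\mu^2$.

\paragraph{Part (i).}
Waiting until step $T$ and then taking $a_k=S_0v_k/r_T$ costs $S_0^2/r_T$. By Cauchy--Schwarz,
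$Q^\star(s)\ge S_0^2/r_0$. This gives the constant $\sqrt{r_0/r_T}$.

For the other constant, run one server for each $\lambda>0$, and give it the work
$\{x:\lambda/5<m(x)\le\lambda\}$. What it receives from step $k$ on lies in
$(R_k,R_k+\lambda r_k]$, so it finishes. Let $\lambda v_k\psi_k(\lambda)$, with
$\psi_k\in[0,1]$, be the amount that it processes at step $k$. Under the measure
$d\lambda/(\lambda\ln5)$, each $x$ is given to a set of servers of mass one. Hence
\[
a_k=\frac{v_k}{\ln5}\int_0^\infty\psi_k(\lambda)\,d\lambda
\]
is an allocation, and it is computed online. Since $\int_0^\lambda\psi_k\le\lambda$, we have
$(\int\psi_k)^2\le2\int\lambda\psi_k(\lambda)\,d\lambda$. Therefore
\[
Q(a)\le\frac{2}{(\ln5)^2}\int_0^\infty\sum_k\lambda v_k\psi_k(\lambda)\,d\lambda
=\frac{2}{(\ln5)^2}\int_0^{R_n}4\,m(x)\,dx
=\frac{4}{(\ln5)^2}\,Q^\star(s).
\]
The first equality holds because the sum is the total work of server $\lambda$, and $x$ is
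given to the servers in $[m(x),5m(x))$. The second is Lemma~\ref{lem:offline}.

\paragraph{Part (iii).}
We use a virtual mechanism, as in \citet{benarroch2026}. Each hypothesis defines a closed set of
profiles that is stable under decreasing a coordinate. It can therefore be enforced by scaling
down the $g_k$, as in Definition~\ref{def:filter}. The resulting iteration is $C\mu$-GDP. It has
the same retraining trajectory, and its actual trajectory agrees with the original one with
probability at least $1-\ds$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

After rescaling, $\eta=1$, $v_k=1$ and $r_k=n-k$. We first build perturbations
for~\eqref{eq:queue} that, before filtering, depend only on $k$ and $\theta_k$. We call a
nonzero perturbation a \emph{push}. In this appendix, $z_k$ denotes $(\theta_k)_+$.

\subsection{The Construction}

Fix integers $p\ge8$ and $J$, to be chosen later. For $1\le j\le p$, put
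\[
\alpha_j=\frac{\ln j}{\ln p},\qquad
t_j=\sum_{l<j}l\,\alpha_l,\qquad
d_j=j(1-\alpha_j),\qquad
w_j=\frac{j^2+j+1/3}{2}.
\]
Also put $d_0=0$, $\rho=\frac32-\frac3{\ln p}$, $h=\mu/\sqrt J$, $M=2(p+1)^2$, and
$\tau_i=(K+1)\,p!\,M^{2(J-i)}$ for $1\le i\le J$. Assume $n\ge\tau_1$.

There are $J$ episodes, each with $p$ stages. Stage $j$ of episode $i$ is the step $k$ at which
$r_k=\tau_i/j$. All stages are learning steps, and the episodes do not overlap. At such a stage,
let
\[
y_j=\frac{\sqrt{\tau_i}}{h}\cdot\frac{z_k}{r_k},
\qquad\text{and propose}\qquad
g_k=h\sqrt{\tau_i}\ \mathbf 1\{y_j\ge t_j\}.
\]
At all other steps, $g_k=0$. In words, the deleted point keeps pushing as long as the noise has
been slow to cancel its earlier pushes. Since $t_1=0$, it always pushes at the first stage.

\subsection{The Cost Charged by the Accountant}

\begin{lemma}
\label{lem:charged}
An unfiltered push at stage $j$ increases $Q^\star$ by at most $h^2w_j$. At stage $1$, it
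increases $Q^\star$ by at least $h^2$.
\end{lemma}

\begin{proof}
In episode $i$, measure work in units of $h\sqrt{\tau_i}$ and variance in units of $\tau_i$.
We show by induction on $i$ that $m\le(j+u)^2/4$ when a fraction $u$ of the push at stage $j$
has arrived.

In the definition of $m$, the term indexed by a stage $l\le j$ of the same episode is at most
$l(j-l+u)\le(j+u)^2/4$. A term indexed by a stage of an earlier episode has $r_k\ge M^2/p$.
In that term, the work of earlier episodes contributes at most $(p+1)^2/(4M)$, by induction.
The work of the current episode contributes at most $p^2/M^2$. The sum of the two is at most
$1/4\le(j+u)^2/4$.

By Lemma~\ref{lem:offline}, the increase of $Q^\star$ is at most
$2h^2\int_0^1\frac14(j+u)^2\,du=h^2w_j$. At stage $1$ we have $m\ge u$, which gives the lower
bound.
\end{proof}

Call an episode \emph{complete} if the filter has altered no push up to its end. If all $J$
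episodes are complete, their pushes have $Q^\star\ge Jh^2=\mu^2$. Otherwise, the first
incomplete episode would have taken $Q^\star$ above $\mu^2$ while adding at most $h^2W$, where
$W=\sum_{j\le p}w_j$. In both cases, for every noise sequence,
\begin{equation}
\label{eq:spent}
h^2\sum_{\text{pushes in complete episodes}}w_j\ \ge\ \mu^2(1-W/J).
\end{equation}

\subsection{The Cost Paid by the Noise}

Fix a noise sequence for which $\theta_n\le0$, so that $z_n=0$. Let $a_k=z_k+s_k-z_{k+1}$. Since
$z_{k+1}=(z_k+s_k+\xi_k)_+$ and $z_k+s_k\ge0$, we have $|a_k|\le|\xi_k|$. Define
\[
\Pi_k=\sum_{l<k}a_l^2+\frac{z_k^2}{r_k}\quad(k<n),\qquad
\Pi_n=\sum_{l<n}a_l^2\le\sum_{l<n}\xi_l^2 .
\]
Suppose that $k<k'<n$ and that there is no push strictly between $k$ and $k'$. By
Cauchy--Schwarz,
\begin{align}
\Pi_{k'}-\Pi_k
&\ge\frac{(z_k+s_k-z_{k'})^2}{r_k-r_{k'}}+\frac{z_{k'}^2}{r_{k'}}-\frac{z_k^2}{r_k}\notag\\
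&=\frac{2z_ks_k+s_k^2}{r_k}
+\frac{\bigl((z_k+s_k)/r_k-z_{k'}/r_{k'}\bigr)^2}{1/r_{k'}-1/r_k}.
\label{eq:increment}
\end{align}
For $k'=n$ the same bound holds without the last term. In particular, $\Pi$ is nondecreasing.

Fix a complete episode. Let $h^2I_j$ be the increase of $\Pi$ from stage $j$ to stage $j+1$, or
to the following step if $j=p$. If there is a push at stage $j$, then~\eqref{eq:increment} gives
\[
I_j\ge2y_j+j+(y_j+j-y_{j+1})^2,
\]
with the square omitted when $j=p$. Set $U_j=2d_{j-1}(y_j-t_j)_+$ for $j\le p$, and
$U_{p+1}=0$. Note that $U_1=0$.

\paragraph{Claim.}
$I_j+U_{j+1}-U_j\ge\rho\,w_j\,\mathbf 1\{y_j\ge t_j\}$ for $1\le j\le p$.

\medskip
If $y_j<t_j$, then $U_j=0$ and the claim is clear. Suppose that $y_j\ge t_j$. For $j<p$, the
inequality $x^2\ge2d_jx-d_j^2$ and the identity $t_{j+1}=t_j+j-d_j$ give
\[
(y_j+j-y_{j+1})^2+U_{j+1}\ \ge\ 2d_j(y_j+j-t_{j+1})-d_j^2\ =\ 2d_j(y_j-t_j)+d_j^2 .
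\]
For $j=p$ the right-hand side vanishes, because $d_p=0$. For all $j$ we have
$d_j-d_{j-1}\ge-1/\ln p\ge-1$. Hence
\[
I_j+U_{j+1}-U_j\ \ge\ 2y_j+j+2(d_j-d_{j-1})(y_j-t_j)+d_j^2\ \ge\ 2t_j+j+d_j^2 .
\]
The trapezoid rule overestimates the integral of the convex function $x\ln x$, so
\[
2t_j+j\alpha_j\ \ge\ \frac2{\ln p}\int_1^jx\ln x\,dx\ \ge\ j^2\alpha_j-\frac{j^2}{2\ln p}.
\]
Using $j\alpha_j\le j^2/\ln p$ and $\alpha+(1-\alpha)^2\ge3/4$, we obtain
$2t_j+d_j^2\ge\rho j^2/2$. Finally, $j\ge\frac\rho2(j+\frac13)$. This proves the claim.

\medskip
Summing the claim over the complete episodes and using~\eqref{eq:spent} gives
$\sum_k\xi_k^2\ge\rho\,\mu^2(1-W/J)$. By Lemma~\ref{lem:test},
\begin{equation}
\label{eq:gap}
\Phi^{-1}\bigl(\Prob(\theta'_n\le0)\bigr)-\Phi^{-1}\bigl(\Prob(\theta_n\le0)\bigr)
\ \ge\ \mu\sqrt{\rho\,(1-W/J)}-3\sqrt n .
\end{equation}
Choose $p$, and then $J$, so that $\rho(1-W/J)>C^2$. For every $n\ge\tau_1$, the right-hand
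side exceeds $C\mu$ once $\mu$ is large enough.

\subsection{Removing the Dependence on Time}
\label{app:clock}

Each proposed perturbation has the form $-\ell_k'(\theta_k)$, where $\ell_k$ is linear or is
piecewise linear with one kink. Smooth each kink within an interval of length $\gamma$. Let
$\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1/4,1/4]$, and supported in $(-1/2,1/2)$. Add a
clock coordinate $\zeta$, started at $0$, and set
\[
f(\theta,\zeta)=\tfrac12\min(\theta,0)^2-N\zeta,\qquad
\ell(\theta,\zeta)=\sum_{k<T}\chi(\zeta/N-k)\,\ell_k(\theta).
\]
Let $N\to\infty$ and $\gamma\to0$. With probability tending to one, $|\zeta_k/N-k|<1/4$ for all
$k$, and no iterate falls in a smoothing interval. On this event the first coordinate and the
profile coincide with those analyzed above. The two probabilities in~\eqref{eq:gap} therefore
converge, and the strict inequality $\mtrue>C\mu$ persists. \qed

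\section{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}

We keep the normalization $\eta=1$ and $v_k=1$. The construction adds up many weak episodes,
each in its own coordinate and at its own time scale. The certificate then concentrates, and the
test statistic becomes Gaussian.

\subsection{One Episode}

Let $W$ be a standard Brownian motion, and let $t_j=j/(2p)$ for $0\le j<2p$. Consider $2p$
slots of variance $1/(2p)$, except that the last has variance $1/(4p)$. Given work
$B=(B_0,\dots,B_{2p-1})\ge0$, pair slot $j<p$ with slot $j+p$. If $B_j>B_{j+p}$, allocate their
average to both slots. Otherwise, allocate to each slot its own work. This only postpones work,
so it is an allocation. Its cost is at most
\[
q(B)=2p\sum_{j<p}\Bigl(B_j^2+B_{j+p}^2-\tfrac12(B_j-B_{j+p})_+^2\Bigr)
+2p\max(B_{p-1},B_{2p-1})^2 .
\]

\begin{lemma}
\label{lem:episode}
Let $C^2<150/143$. There are an integer $p$ and smooth functions $F,b_0,\dots,b_{2p-1}$,
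bounded together with their first two derivatives, with the following properties. Each $b_j$ is
nonnegative and nonincreasing, $b_0$ is constant, and $F(W_1)$ has mean $0$ and variance $1$.
Moreover, with $B_j=b_j(W_{t_j})$,
\[
\nu:=\E\Bigl[F'(W_1)\sum_jB_j\Bigr]\ >\ C\sqrt{\E\,q(B)} .
\]
\end{lemma}

\begin{proof}
Choose $\lambda>0$ with $e^{\lambda^2/2}=9/4$, and let $G_t=e^{-\lambda W_t-\lambda^2t/2}$.
Then $\E[G_1G_t]=\E G_t^2=e^{\lambda^2t}$. We first use the unbounded choices
\[
F(W_1)=\frac{1-G_1}{\lambda},\qquad
B_j=\frac32\cdot\frac{G_{t_j}}{2p}\quad(j<p),\qquad
B_j=\frac{G_{t_j}}{2p}\quad(j\ge p).
\]
Let $I=\int_0^{1/2}e^{\lambda^2t}\,dt$. We have $F'(W_1)=G_1$, so, as $p\to\infty$,
\[
\operatorname{Var}F(W_1)=\int_0^1e^{\lambda^2t}\,dt=\tfrac{13}4\,I,\qquad
\nu\to\bigl(\tfrac32+\tfrac94\bigr)I=\tfrac{15}4\,I .
\]
The ratio $Y=G_{t+1/2}/G_t$ is independent of $G_t$. Its logarithm has law
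$\mathcal N(-\beta^2/2,\beta^2)$, where $\beta>0$ and $e^{\beta^2/2}=3/2$. Hence $\E Y^2=9/4$ and
\[
\E\bigl(\tfrac32-Y\bigr)_+^2=\tfrac94\,\Phi(\beta)-3\,\Phi(0)+\tfrac94\,\Phi(-\beta)=\tfrac34 .
\]
The last term of $q$ has expectation $O(1/p)$. Therefore
$\E\,q(B)\to(\frac94+\frac94-\frac38)I=\frac{33}8I$, and
\[
\frac{\nu^2}{\operatorname{Var}F(W_1)\;\E\,q(B)}\ \longrightarrow\
\frac{(15/4)^2}{(13/4)(33/8)}=\frac{150}{143}.
\]
Fix $p$ such that this ratio exceeds $C^2$. Now compose $F$ and the $b_j$ with a smooth
nondecreasing $1$-Lipschitz map that is the identity on a large interval around $0$ and is
constant near $\pm\infty$. By dominated convergence, the ratio still exceeds $C^2$ when the
interval is large enough. Finally, center and normalize $F$.
\end{proof}

\subsection{Many Episodes}

Choose $h_0$ such that $h_0^2\,\E\,q(B)<\mu^2$ and $h_0\nu>C\mu$. Let $h=h_0/\sqrt J$ and
$\tau_i=(K+1)(4p)^{J+1-i}$, and assume $n\ge\tau_1$. We work in $\R^J$, for now with
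step-dependent losses $f_k$ and $\ell_k$. They vanish except in the following cases, for
$1\le i\le J$.
\begin{itemize}
\item At the step with $r_k=\tau_i$, we take $f_k(\theta)=\frac12(\theta^{(i)})^2$. This resets
coordinate $i$.
\item At the step with $r_k=\tau_i(1-t_j)$, the loss $\ell_k$ depends only on $\theta^{(i)}$,
and its derivative is $-h\sqrt{\tau_i}\;b_j(\theta^{(i)}/\sqrt{\tau_i})$.
\end{itemize}
All these steps are learning steps, and all these functions are convex. For large $J$ we have
$\nabla^2(f_k+\ell_k)\preceq I$, because $b_0$ is constant and $h$ is small.

\paragraph{The certificate.}
Let $B^{(i)}$ be the vector of pushes in episode $i$, divided by $h\sqrt{\tau_i}$. These vectors
are bounded, independent and identically distributed. Each can be coupled with $B$ so that they
differ by $O(h)$. The $2p$ slots of episode $i$, scaled by $\tau_i$, occupy the steps with
$\tau_{i+1}<r_k\le\tau_i$, so different episodes use disjoint steps. Spreading the allocation of
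each slot evenly over its steps gives
\[
Q^\star(s)\ \le\ \frac{h_0^2}{J}\sum_{i\le J}q(B^{(i)}).
\]
As $J\to\infty$, the right-hand side converges in probability to $h_0^2\,\E\,q(B)<\mu^2$.

\paragraph{The test.}
The variables $\theta_n^{(i)}/\sqrt{\tau_i}$ are independent and identically distributed. Each
has the law of $W_1+h\sum_jB_j+O(h^2)$, with a deterministic bound on the error. Under
retraining they are standard Gaussian. By Taylor's formula and the central limit theorem for
bounded triangular arrays, the statistic
\[
\Psi(\theta)=J^{-1/2}\sum_{i\le J}F\bigl(\theta^{(i)}/\sqrt{\tau_i}\bigr)
\]
converges in law to $\mathcal N(h_0\nu,1)$ at $\theta_n$, and to $\mathcal N(0,1)$ at
$\theta'_n$. Since $h_0\nu>C\mu$, for large $J$ there is a threshold $x$ such that
\begin{equation}
\label{eq:violation}
\Prob\bigl(\Psi(\theta_n)>x\bigr)>e^\eps\,\Prob\bigl(\Psi(\theta'_n)\ge x\bigr)+\delta(\eps;C\mu),
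\qquad
\Prob\bigl(Q^\star(s)\ge\mu^2\bigr)<\ds .
\end{equation}
None of these estimates depends on $n\ge\tau_1$. Fix such $J$ and $n$.

\subsection{Removing the Dependence on Time While Keeping Convexity}

Let $0<\gamma<1/6$. Choose a smooth, compactly supported $\omega:\R^J\to[0,1]$, equal to $1$ on
the ball of radius $1/\gamma$, such that
\[
\bigl\|\nabla^2(\omega\psi)-\omega\nabla^2\psi\bigr\|\le\gamma/2
\qquad\text{for every }\psi\in\{f_k,\ell_k:\ k<n\}.
\]
Such a cutoff exists because these functions have bounded Hessians. Indeed, take a fixed smooth
step function of $\ln\|\theta\|/\Lambda$, falling from $1$ to $0$ on $[1,2]$. Its first two
derivatives are $O(1/(\Lambda\|\theta\|))$ and $O(1/(\Lambda\|\theta\|^2))$, so the error is
$O(1/\Lambda)$.

With $\chi$ as in Appendix~\ref{app:clock}, define, for $\psi_k=f_k$ and for $\psi_k=\ell_k$,
\[
\widehat\psi(\theta,\zeta)
=(1-6\gamma)\sum_{k<n}\chi(\zeta/N-k)\,\omega(\theta)\,\psi_k(\theta)
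+\gamma\|\theta\|^2+A\,\zeta^2/N^2 .
\]
The $\theta\theta$ block of its Hessian is at least $\frac32\gamma I$. The mixed block is
$O(1/N)$ and the $\zeta\zeta$ entry is $(2A+O(1))/N^2$, with constants independent of $A$ and
$N$. By the Schur complement criterion, we can fix $A$ so that $\widehat f$ and $\widehat\ell$
are convex for all $N$. The $\theta\theta$ block of $\widehat f+\widehat\ell$ is at most
$(1-\gamma)I$. For large $N$, this sum is therefore $1$-smooth, and so is $\widehat f$.

Take $\widehat f-N\zeta$ as the retain objective and $\widehat\ell$ as the deleted loss, with
$\zeta_0=0$. Fix the noise, let $N\to\infty$, and then let $\gamma\to0$. By induction on $k$,
$\zeta_k/N\to k$ on both trajectories, and the $\theta$ coordinates converge to those of the
step-dependent system. The profile converges too, since $\partial_\zeta\widehat\ell=O(1/N)$
along the run. By the portmanteau theorem, the strict inequalities~\eqref{eq:violation} hold for
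some $\gamma$ and $N$. The event $\{\Psi>x\}$ then proves the theorem. \qed

\end{document}
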